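\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The price of convexity in recovering hierarchical tensors
from Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that the space of real $n_1\times\cdots\times n_K$ tensors carries
a single norm whose minimization recovers any given tensor exactly, with high
probability, from $O(d\log K)$ Gaussian measurements. Here $d$ is the least
number of parameters in a hierarchical Tucker representation of the tensor.
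The constant is absolute, and no incoherence or conditioning is assumed. We
also prove that no convex function can avoid the factor $\log K$ in general.
For $K\geq3$ and all $n_k=n\geq2$, the best worst-case sample complexity of a
convex regularizer is $\Theta(Knr\log K)$ at CP rank $r\leq\sqrt n$, and
$\Theta(Knr^2\log K)$ at tensor train rank $r\leq n$. Nonconvex recovery
needs no logarithm. Thus in these models the $\log K$ in the spectral norm of
a random tensor is the exact order of the price of convexity. At larger CP
rank our bound for exact recovery has an extra term $Kr^3\log K$, while
$O(Knr\log(K/\epsilon))$ measurements give relative error $\epsilon$. The
norm comes from an existence proof, and we do not claim that it is
efficiently computable.
\end{abstract}

\section{Notation and main results}
Let $K\geq2$ and identify $\RR^{n_1\times\cdots\times n_K}$ with $\RR^N$. We
write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\|\cdot\|_*$ for
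the matrix nuclear norm. The tensor $G$ is standard Gaussian, and $C,c>0$ are
absolute constants. For $A\subset[K]$, the unfolding $X_{(A)}$ has its rows
indexed by the modes in $A$.

A \emph{format} consists of a rooted binary tree with leaves $1,\ldots,K$ and
a positive integer $r_A$ for each vertex $A$. A vertex is identified with the
set of leaves below it. The root has $r_{[K]}=1$, and its two children carry
equal integers. We call the $2K-2$ vertices other than the root \emph{nodes}.
Put
\begin{align*}
 \Sigma(r)&=\{X:\rank X_{(A)}\leq r_A\text{ for every node }A\},\\
 d&=\sum_{k=1}^K n_kr_{\{k\}}+\sum_{|A|\geq2}r_Ar_{A'}r_{A''},
\end{align*}
where $A',A''$ are the children of the vertex $A$. The hierarchical Tucker
representation \citep{Gra10} places $\Sigma(r)$ in the image of a polynomial
map with $d$ variables and degree $2K-1$. Multiplying the ranks of all nodes
by an integer $m$ gives a set $\Sigma(mr)$ with at most $m^3d$ parameters.

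Let $d(X)$ be the least $d$ among all formats with $X\in\Sigma(r)$. Then
\begin{align}
\label{eq:examples}
 d(X)\leq
 \begin{cases}
 r\sum_kn_k+Kr^3&\text{at CP rank }r,\\
 2r^2\sum_kn_k&\text{at tensor train rank }r,\\
 2\sum_kn_kr_k+4\prod_kr_k&\text{at multilinear rank }(r_1,\ldots,r_K).
 \end{cases}
\end{align}
For all three, use the tree with inner vertices $\{1,\ldots,k\}$. In the
second case the $k$th leaf has rank at most $\min(n_k,r^2)$. In the third,
sort the $r_k$ increasingly and put $\pi_k=r_1\cdots r_k$. The $k$th inner
vertex then costs at most $\min(\pi_k^2,\pi_K,\pi_K^2/\pi_{k-1}^2)$, and these
costs sum to at most $4\pi_K+K$.

We measure the quality of a convex function $f:\RR^N\to\RR$ at $X$ by
\begin{align*}
 \Delta(f,X)=\EE\dist^2(G,\partial f(X)).
\end{align*}
About $\Delta(f,X)$ Gaussian measurements suffice to recover $X$ by
minimizing $f$ \citep{ChaRecParWil12,AmeLotMcCTro14}.
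Theorem~\ref{thm:upper} gives one norm with $\Delta\leq Cd(X)\log K$ at every
tensor $X$. Theorem~\ref{thm:lower} gives lower bounds that hold for every
convex function.

For $S\subset\RR^N$ and $\varphi:S\to\RR$, we also use the subdifferential
relative to $S$,
\begin{align*}
 \partial_S\varphi(x)=\{z:\varphi(y)\geq\varphi(x)+\ip{z}{y-x}
 \text{ for all }y\in S\}.
\end{align*}

\begin{lemma}
\label{lem:cover}
Let $S$ lie in the image of a polynomial map with $p$ variables and degree at
most $q$, and let $S^\circ=\{x/\|x\|:0\neq x\in S\}$. For $0<\epsilon\leq1$,
the set $S^\circ$ contains an $\epsilon$-net with at most
$\exp(Cp\log(2q/\epsilon))$ points. Moreover,
$\EE\sup_{x\in S^\circ}|\ip{G}{x}|\leq C\sqrt{p\log(2q)}$.
\end{lemma}
\begin{proof}
Take $e^{pu}$ points of $S^\circ$ at mutual distance at least $\epsilon$. A
uniformly random hyperplane through the origin strictly separates a given
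pair with probability at least $\epsilon/\pi$. By the union bound, there are
$m=p+\lceil2\pi pu/\epsilon\rceil$ hyperplanes that avoid the points and
separate all pairs. By \citet{War68}, $m\geq p$ polynomials of degree at most
$q$ in $p$ variables have at most $(4eqm/p)^p$ strict sign patterns. Hence
$e^u\leq4eq(2+2\pi u/\epsilon)$, which gives $u\leq C\log(2q/\epsilon)$. The
second claim follows from Dudley's entropy integral.
\end{proof}

For the next two lemmas, fix a format and $X\in\Sigma(r)$, and put
$r_{A^c}=r_A$. When $A$ is a node or the complement of a node, let $U_A$ be
the column space of $X_{(A)}$. Let $P_A$ be the orthogonal projection onto
$U_A$, acting on the modes in $A$. Projections on disjoint sets of modes
commute, and
\begin{align}
\label{eq:nested}
 P_AP_B=P_BP_A=P_B\qquad\text{if }A\subset B.
\end{align}
Define the residual blocks and the \emph{relative rank} of a tensor $H$ by
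\begin{align*}
 R_A(H)=(I-P_A)(I-P_{A^c})H,\qquad
 \rho(H)=\max_A\frac{\rank R_A(H)_{(A)}}{r_A}.
\end{align*}
Unqualified maxima and sums over $A$ run over the nodes. The function $\rho$
is subadditive, and $\{H:\rho(H)=0\}$ is a subspace that contains $X$. Since
$H=P_AH+(I-P_A)P_{A^c}H+R_A(H)$, we have
\begin{align}
\label{eq:rank}
 \rank H_{(A)}\leq(2+\rho(H))r_A.
\end{align}

The first of the two lemmas truncates all residual blocks at once.

\begin{lemma}
\label{lem:trunc}
Let $H$ be a tensor and $\theta\geq0$. Let $\tau_A(\theta)$ be the distance
from $R_A(H)_{(A)}$ to the matrices of rank at most $\theta r_A$. There is a
tensor $H_\theta$ with
\begin{align*}
 \rho(H_\theta)\leq2K\theta,\qquad
 \|H-H_\theta\|\leq2K\sum_A\tau_A(\theta).
\end{align*}
\end{lemma}
\begin{proof}
Order the nodes so that children precede parents. Let $\Pi_B$ be the product
of the commuting projections $P_A$ over the nodes $A$ that precede $B$, and
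let $\Pi$ be their product over all nodes. Telescoping gives
\begin{align}
\label{eq:telescope}
 H=\Pi H+\sum_B\Pi_B(I-P_B)P_{B^c}H+\sum_B\Pi_BR_B(H).
\end{align}

Fix a node $B$. Let $\cC$ consist of the nodes disjoint from $B$ and the
complements of the nodes that contain $B$. The members of $\cC$ are subsets of
$B^c$, and any two of them are nested or disjoint. For every node $A$, either
$A\subsetneq B$ or one of $A,A^c$ belongs to $\cC$.

The tensor $\Pi_B(I-P_B)P_{B^c}H$ is fixed by $P_A$ for every node
$A\subsetneq B$. By \eqref{eq:nested} it is also fixed by $P_A$ for every
$A\in\cC$. So its relative rank is zero, as is that of $\Pi H$. It therefore
suffices to approximate $\Pi_BR_B(H)$, within distance
$\sum_A\tau_A(\theta)$, by a tensor of relative rank at most $\theta$.

For $A\in\cC$, let $\tilde P_A$ project onto the span of $U_A$ and the
leading $\lfloor\theta r_A\rfloor$ left singular vectors of $R_A(H)_{(A)}$.
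We use only nonzero singular values, so these vectors are orthogonal to
$U_A$. Since $A\subset B^c$ and $B\subset A^c$, \eqref{eq:nested} gives
\begin{align*}
 (I-\tilde P_A)R_B(H)=(I-\tilde P_A)(I-P_B)H=(I-P_B)(I-\tilde P_A)R_A(H).
\end{align*}
The norm of this tensor is at most $\tau_A(\theta)$.

Apply all the $\tilde P_A$, $A\in\cC$, to $R_B(H)$, starting with the largest
sets. Then apply $\Pi_B$, and call the result $T$. For projections $E_i$ we
have $\|(I-E_m\cdots E_1)Y\|\leq\sum_i\|(I-E_i)Y\|$. Hence
$\|\Pi_BR_B(H)-T\|\leq\sum_A\tau_A(\theta)$.

It remains to bound $\rho(T)$. For nodes $A\subsetneq B$ we have $P_AT=T$.
Now let $A\in\cC$. Just after $\tilde P_A$ is applied, the column space of the
$A$-unfolding lies in the sum of $U_A$ and a space of dimension at most
$\theta r_A$. Each later projection preserves this property, because it is of
one of three kinds.
\begin{itemize}
\item It acts on modes disjoint from $A$. Then it does not enlarge the column
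space.
\item It acts on a subset of $A$. Then it fixes $U_A$ pointwise.
\item It is $P_{A'}$ with $A'\supset A$. Then it puts the column space inside
$U_A$.
\end{itemize}
Therefore $\rho(T)\leq\theta$.
\end{proof}

Consider the weighted sum of nuclear norms, and its subgradient at $X$,
\begin{align*}
 \varphi(Y)=\sum_Ar_A^{-1/2}\|Y_{(A)}\|_*,\qquad
 Z_X=\sum_Ar_A^{-1/2}Z_A.
\end{align*}
Here $Z_A$ is obtained from $X$ by replacing the nonzero singular values of
$X_{(A)}$ by one. It is fixed by $P_A$ and by $P_{A^c}$, so $\rho(Z_A)=0$ by
\eqref{eq:nested}. Thus
\begin{align}
\label{eq:Z}
 Z_X\in\Sigma(2r),\qquad\|Z_X\|\leq2K.
\end{align}
Define the closed symmetric convex set
\begin{align*}
 \cK_X=\Bigl\{V:|\ip{V}{Y}|\leq\sum_Ar_A^{-1/2}\|R_A(Y)_{(A)}\|_*
 \text{ for all }Y\in\Sigma(r)\Bigr\}.
\end{align*}
Its elements are orthogonal to $X$. The formula for the subdifferential of
the nuclear norm \citep{Wat92} gives
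$\|Y_{(A)}\|_*\geq\|X_{(A)}\|_*+\ip{Z_A}{Y-X}+\|R_A(Y)_{(A)}\|_*$. Summing
over the nodes, we get
\begin{align}
\label{eq:subdiff}
 Z_X+\cK_X\subset\partial_{\Sigma(r)}\varphi(X).
\end{align}

The next lemma shows that $\cK_X$ is large, whatever the singular values of
$X$ are. It uses the norm
\begin{align*}
 W(F)=\sup\{\ip{F}{H}:H\in\Sigma(5r),\ \|H\|\leq1\},
\end{align*}
which is the analogue of the tensor spectral norm for our format.

\begin{lemma}
\label{lem:split}
Every tensor $F$ can be written as $F=E+V$ with
\begin{align*}
 E\in\Sigma(5r),\qquad\|E\|\leq W(F),\qquad V\in40K^{3/2}W(F)\,\cK_X.
\end{align*}
\end{lemma}
\begin{proof}
Assume $F\neq0$ and write $W=W(F)$. We enlarge a subspace $L$ greedily,
starting from $L=\{H:\rho(H)=0\}$. Let $E$ be the projection of $F$ onto the
current $L$. As long as some $H$ satisfies
\begin{align*}
 \rho(H)\leq2\quad\text{and}\quad\ip{F-E}{H}^2>W^2\rho(H)\|H\|^2,
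\end{align*}
add it to $L$. This raises $\dim L$ by one, and raises $\|E\|^2$ by more than
$W^2\rho(H)$.

Let $s$ be the sum of the relative ranks added so far. If $s\leq1$ before a
step, then $s\leq3$ after it, so $L\subset\Sigma(5r)$ by \eqref{eq:rank}. It
follows that $W^2s\leq\|E\|^2\leq W^2$, and again $s\leq1$. The procedure
therefore stops with $E\in\Sigma(5r)$ and $\|E\|\leq W$, and $V=F-E$ satisfies
\begin{align}
\label{eq:greedy}
 |\ip{V}{H}|\leq W\sqrt{\rho(H)}\,\|H\|\qquad\text{whenever }\rho(H)\leq2.
\end{align}

Let $Y\in\Sigma(r)$, so that $\rho(Y)\leq1$. For $j\geq0$, let $Y_j$ be the
approximation of $Y$ given by Lemma~\ref{lem:trunc} with
$\theta_j=2^{-j}/(2K)$. Put $Y_{-1}=Y$. Then
\begin{align*}
 \rho(Y_{j-1}-Y_j)\leq\min(2,3\cdot2^{-j}),\qquad
 \|Y_{j-1}-Y_j\|\leq4K\sum_A\tau_A(\theta_j).
\end{align*}
Ranks are integers, so $\rho(Y_j)=0$ for large $j$. Hence \eqref{eq:greedy}
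gives
\begin{align*}
 |\ip{V}{Y}|\leq4\sqrt6\,K^{3/2}W\sum_Ar_A^{-1/2}
 \sum_{j\geq0}\sqrt{\theta_jr_A}\,\tau_A(\theta_j).
\end{align*}

We claim that the inner sum is at most $4\|R_A(Y)_{(A)}\|_*$. It is a
seminorm of the decreasing sequence of singular values. That sequence is a
nonnegative combination of sequences made of $m$ ones followed by zeros. For
such a sequence the sum is at most
\begin{align*}
 \sqrt m\sum_{j:\theta_jr_A<m}\sqrt{\theta_jr_A}\leq4m.
\end{align*}
This proves the claim, and the lemma follows because $16\sqrt6<40$.
\end{proof}

So far $\varphi$ depends on the format, and its subgradients are too long by
a power of $K$. The following gluing lemma removes both defects.

\begin{lemma}
\label{lem:glue}
Let $\varphi_i:S_i\to\RR$ be countably many functions on subsets of $\RR^N$,
with
\begin{align*}
 \EE\sup_{x\in S_i}\dist^2(G,\partial_{S_i}\varphi_i(x))\leq D_i<\infty.
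\end{align*}
Let $\sum_ie^{-\ell_i}\leq1$, and put
$\omega(x)=\min\{D_i+\ell_i+1:x\in S_i\}$, with $\min\emptyset=\infty$. Then
there is a norm $\Omega$ such that
$\Delta(\Omega,x)\leq C\sup_{t\neq0}\omega(tx)$ for all $x$.
\end{lemma}
\begin{proof}
\emph{Step 1: cells of prescribed mass.}
Let $S$ be a finite subset of $\bigcup_iS_i$, and let $\mu_x>0$ be
probabilities on $S$. Let $i(x)$ be an index that attains $\omega(x)$. Write
$\gamma$ for the standard Gaussian measure. There are numbers $a_x$ such that
the convex cells
\begin{align*}
 Q_x=\{g:\ip{g}{x}-a_x\geq\ip{g}{y}-a_y\text{ for all }y\in S\}
\end{align*}
have $\gamma(Q_x)=\mu_x$. Indeed, the convex function
$a\mapsto\EE\max_y(\ip{G}{y}-a_y)+\sum_y\mu_ya_y$ is coercive modulo
constants, and its partial derivatives are $\mu_x-\gamma(Q_x)$. Let
$b_x=\EE[G\mid G\in Q_x]$.

\emph{Step 2: the barycenters are short.}
The function $h_i(g)=\sup_{x\in S_i}\dist(-g,\partial_{S_i}\varphi_i(x))$ is
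convex and $1$-Lipschitz. With $i=i(x)$, choose
$z_x\in\partial_{S_i}\varphi_i(x)$ such that $\|b_x+z_x\|\leq h_i(b_x)$.

If $x\neq y$ and $i(x)=i(y)$, then $\ip{z_x-z_y}{x-y}\geq0$. So the
translates $Q_x+z_x$ and $Q_y+z_y$ still lie on opposite sides of a
hyperplane orthogonal to $x-y$. The translates with a given index thus have
total measure at most one. By Jensen's inequality,
\begin{align*}
 \gamma(Q_x+z_x)=\int_{Q_x}e^{-\ip{z_x}{g}-\|z_x\|^2/2}\,d\gamma(g)
 \geq\mu_xe^{(\|b_x\|^2-\|b_x+z_x\|^2)/2}.
\end{align*}
Multiply by $e^{-\ell_{i(x)}}$, sum over $x$, and apply Jensen's inequality
again. This gives
\begin{align*}
 \sum_x\mu_x\|b_x\|^2\leq\sum_x\mu_x\bigl(h_{i(x)}(b_x)^2+2\ell_{i(x)}\bigr).
\end{align*}

Let $\zeta\geq0$ be the least number such that
$h_i(G)\leq\sqrt{D_i}+\sqrt{2\ell_i+2\zeta}$ for all $i$. Gaussian
concentration and the union bound give $P(\zeta>t)\leq e^{-t}$, so
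$\EE\zeta\leq1$. By convexity,
$h_i(b_x)^2\leq2D_i+4\ell_i+4\EE[\zeta\mid G\in Q_x]$. Therefore
\begin{align}
\label{eq:bary}
 \sum_x\mu_x\|b_x\|^2\leq6\sum_x\mu_x\omega(x).
\end{align}

\emph{Step 3: the cells are close to a Gaussian vector.}
We use the following theorem of \citet{Har04}. If $Y$ has the law of $G$
conditioned on a convex set, then $\EE\psi(Y-\EE Y)\leq\EE\psi(G)$ for every
convex $\psi$ for which the expectations exist. Apply it to $Q_x$ and
\begin{align*}
 \psi(y)=\|y\|^2-\dist^2(y,Q_x)=\sup_{g\in Q_x}(2\ip{y}{g}-\|g\|^2).
\end{align*}
Since $\dist(Y-b_x,Q_x)\leq\|b_x\|$, we obtain
\begin{align*}
 \EE\dist^2(G,Q_x)\leq N-\EE[\|G\|^2\mid G\in Q_x]+2\|b_x\|^2.
\end{align*}
The first two terms cancel on averaging over $x$. By \eqref{eq:bary},
\begin{align}
\label{eq:cells}
 \sum_x\mu_x\EE\dist^2(G,Q_x)\leq12\sum_x\mu_x\omega(x).
\end{align}

\emph{Step 4: one function for all points.}
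Choose $\Lambda$, depending only on $N$, with
$9\EE[\|G\|^21_{\|G\|>\Lambda/2}]\leq1$. Let $\cF$ be the set of convex
$\Lambda$-Lipschitz functions that vanish at zero. It is convex, and it is
compact for locally uniform convergence. Up to an additive constant it
contains
\begin{align*}
 f(y)=\max_{\|g\|\leq\Lambda}\Bigl(\ip{g}{y}-\max_{x\in S}(\ip{g}{x}-a_x)\Bigr).
\end{align*}
Every point of $Q_x$ of norm at most $\Lambda$ belongs to $\partial f(x)$.
Hence $\dist(g,\partial f(x))\leq\dist(g,Q_x)$ if both $\|g\|$ and
$\dist(g,Q_x)$ are at most $\Lambda/2$. In all cases
$\dist(g,\partial f(x))\leq\|g\|+\Lambda$. Together these give
\begin{align*}
 \dist^2(g,\partial f(x))\leq9\dist^2(g,Q_x)+9\|g\|^21_{\|g\|>\Lambda/2}.
\end{align*}
By \eqref{eq:cells}, $\sum_x\mu_x(\Delta(f,x)-109\,\omega(x))\leq0$.

The map $f\mapsto\Delta(f,x)$ is bounded on $\cF$. It is convex, because
subdifferentials add. It is lower semicontinuous, by Fatou's lemma and because
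limits of subgradients are subgradients. Since $\mu$ was arbitrary, the
minimax theorem \citep{Fan53} gives $f\in\cF$ with
$\Delta(f,x)\leq109\,\omega(x)$ for all $x\in S$. By compactness, one
$f\in\cF$ satisfies this for all $x\in\RR^N$.

\emph{Step 5: a norm.}
Consider the functions in $\cF$ that satisfy
$\Delta(f,x)\leq109\sup_{t\neq0}\omega(tx)$ for all $x$. They form a nonempty
closed convex set, which is invariant under $f\mapsto f(t\,\cdot)/|t|$.
Letting $t\downarrow0$ shows that it contains a sublinear function. Averaging
that function with its reflection shows that it contains a seminorm. Adding
$\|\cdot\|$ to this seminorm gives a norm, and increases $\sqrt\Delta$ by at
most one.
\end{proof}

\begin{theorem}
\label{thm:upper}
For all $K\geq2$ and $n_1,\ldots,n_K$ there is a norm $\Omega$ on
$\RR^{n_1\times\cdots\times n_K}$ with the following properties.
\begin{enumerate}
\item[(a)] Every tensor $X$ satisfies $\Delta(\Omega,X)\leq Cd(X)\log K$.
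\item[(b)] Let $X$ have CP rank at most $r$, let $p=r\sum_kn_k$, and let
$0<\epsilon\leq1$. Then there is a tensor $X_0$ with
\begin{align*}
 \Delta(\Omega,X_0)\leq Cp\log(K/\epsilon),\qquad
 \Omega(X-X_0)\leq C\epsilon\sqrt{p\log K}\,\|X\|.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a format with $d$ parameters. Lemma~\ref{lem:cover} gives
$\EE W(G)\leq C\sqrt{d\log K}$. The function $W$ is $1$-Lipschitz, and
$\log N\leq d$. By Gaussian concentration and the Cauchy--Schwarz inequality,
we can choose $w_0=C\sqrt{d\log K}$ so that
$\EE[\|G\|^21_{W(G)>w_0}]\leq1$. Put $\lambda=40K^{3/2}w_0$.

By \eqref{eq:Z}, the tensors $\lambda Z_X$ lie in $\Sigma(2r)$ and have norm
at most $80K^{5/2}w_0$. Apply Lemma~\ref{lem:cover} to their directions, and
use a grid for their lengths. This covers them by $\exp(Cd\log K)$ balls of
radius $w_0$. For the ball with center $Z$, define
\begin{align*}
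 S=\{X\in\Sigma(r):\|\lambda Z_X-Z\|\leq w_0\},\qquad
 \varphi_S=\lambda\varphi-\ip{Z}{\cdot}.
\end{align*}
For $X\in S$, \eqref{eq:subdiff} shows that $\partial_S\varphi_S(X)$ contains
$\lambda Z_X-Z+\lambda\cK_X$. Lemma~\ref{lem:split} then gives
\begin{align*}
 \sup_{X\in S}\dist(G,\partial_S\varphi_S(X))\leq2w_0+\|G\|1_{W(G)>w_0}.
\end{align*}
So $\varphi_S$ satisfies the hypothesis of Lemma~\ref{lem:glue} with
$D=8w_0^2+2$.

There are at most $(2K)^K$ trees. Since $K\leq\sum_Ar_A\leq d$, at most
$(2K)^d2^d$ formats have $d$ parameters. Together they produce at most
$\exp(C_1d\log K)$ sets $S$, for an absolute constant $C_1$. Give each of
these sets the weight $\ell=C_1d\log K+d+1$.

Next, for integers $r,j\geq1$, let $\cN_{r,j}$ be a $2^{-j}$-net of the unit
tensors of CP rank at most $r$. By Lemma~\ref{lem:cover} we may assume
$\log|\cN_{r,j}|\leq Cp\log(2^jK)$. Add to our family the line through each
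point of $\cN_{r,j}$, with the zero function, $D=1$, and
$\ell=\log|\cN_{r,j}|+r+j$.

The whole family satisfies $\sum e^{-\ell}\leq1$. Let $\Omega$ be the norm
given by Lemma~\ref{lem:glue}. Each $\Sigma(r)$ is closed under scaling, so
(a) follows. We also get $\Delta(\Omega,\cdot)\leq Cp\log(2^jK)$ on the lines
through $\cN_{r,j}$.

For (b), note that the mean of the projection of $G$ onto
$\partial\Omega(Y)$ is a subgradient $z$. It satisfies
\begin{align}
\label{eq:short}
 \|z\|\leq\sqrt{\Delta(\Omega,Y)},\qquad\text{and so}\qquad
 \Omega(Y)=\ip{z}{Y}\leq\sqrt{\Delta(\Omega,Y)}\,\|Y\|.
\end{align}
Let $\alpha_r$ be the supremum of $\Omega$ over the unit tensors of CP rank at
most $r$. Approximation by $\cN_{r,1}$ gives
$\alpha_r\leq C\sqrt{p\log K}+\alpha_{2r}/2$. The sequence $\alpha_r$ is
bounded, so iteration yields $\alpha_r\leq C\sqrt{p\log K}$. Take the least
$j\geq1$ with $2^{-j}\leq\epsilon$, and let $X_0$ be the point of
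$\|X\|\cN_{r,j}$ nearest to $X$. Then
$\Omega(X-X_0)\leq\alpha_{2r}\epsilon\|X\|$, which proves (b).
\end{proof}

We turn to lower bounds. For a bounded set $S$, write
$w(S)=\EE\sup_{x\in S}\ip{G}{x}$.

\begin{lemma}
\label{lem:width}
Let $J\geq1$, and let $U$ consist of $q\geq16$ unit vectors with
$\|u\pm v\|\geq J^{-1/2}$ for all distinct $u,v\in U$. Then the set of $J$-fold
tensor products of elements of $U$ has $w^2\geq cJ\log q$. In particular, for
$n\geq2$ the unit rank one tensors in $(\RR^n)^{\otimes J}$ have
$w^2\geq cnJ\log(J+1)$.
\end{lemma}
\begin{proof}
Greedy selection gives at least $(q/4)^{J/2}\geq q^{J/4}$ words in $U^J$ at
mutual Hamming distance at least $J/2$. The corresponding tensors have inner
products at most $(1-1/(2J))^{J/2}\leq e^{-1/4}$. Sudakov's inequality proves
the first claim.

A spherical cap of Euclidean radius $J^{-1/2}$ in $\RR^n$ has normalized
measure at most $J^{-(n-1)/2}/2$. So a maximal set $U$ has
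$q\geq J^{(n-1)/2}$, which proves the second claim for $J\geq256$. For smaller
$J$ it suffices to vary one factor.
\end{proof}

From now until Section~\ref{sec:rip}, $\Phi$ is an $M\times N$ matrix with
independent standard Gaussian entries. We say that a convex function $f$
\emph{recovers} $X$ if $X$ is the unique minimizer of $f(Y)$ subject to
$\Phi Y=\Phi X$. We use the inequality of \citet{Gor85} in the following
form. Let $\mathcal U,\mathcal V$ be closed subsets of unit spheres, let
$\psi$ be continuous, and let $g,h$ be standard Gaussian vectors. With
probability at least $1-e^{-t^2/2}$,
\begin{align}
\label{eq:gordon}
 \min_{u\in\mathcal U}\Bigl[\max_{v\in\mathcal V}\ip{\Phi u}{v}+\psi(u)\Bigr]
 \geq\EE\max_{v\in\mathcal V}\ip{h}{v}
 +\EE\min_{u\in\mathcal U}\bigl[\ip{g}{u}+\psi(u)\bigr]-t.
\end{align}

\begin{theorem}
\label{thm:lower}
Let $K\geq3$ and $n_1=\cdots=n_K=n\geq2$. Consider one of the following models.
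\begin{enumerate}
\item[(a)] CP rank at most $r$, where $r\leq n$. Put $p=Knr$.
\item[(b)] Tensor train rank at most $r$, where either $r\leq n$ or $K$ is
sufficiently large in terms of $n$ and $r$. Put $p=Knr^2$.
\end{enumerate}
For every convex $f:\RR^N\to\RR$, chosen independently of $\Phi$, the model
contains a tensor $X$ such that
\begin{align*}
 P(f\text{ recovers }X)\leq2\exp(-cp\log K)
 \qquad\text{whenever }M\leq cp\log K.
\end{align*}
\end{theorem}
\begin{proof}
We first find in the model a compact symmetric set $S$ of unit tensors with
$w(S)^2\geq cp\log K$.

For (a), take all tensors $r^{-1/2}\sum_{i\leq r}e_i\otimes Y_i$, where the
$Y_i$ are unit rank one tensors of order $K-1$. The $Y_i$ can be optimized
separately, so the bound follows from Lemma~\ref{lem:width}.

For (b), split the modes into $J=\lfloor K/L\rfloor$ consecutive blocks of
length $L$, and put fixed unit vectors on the remaining modes. We take tensor
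products over the blocks, together with their negatives. If $r\leq n$, let
$L=3$ and allow in each block any unit tensor in
$\RR^r\otimes\RR^n\otimes\RR^r$. The second claim of Lemma~\ref{lem:width}
applies with dimension $nr^2$.

If $r>n$, let $L=4\lceil\log_nr\rceil$ and $r_k=\min(r,n^k,n^{L-k})$. By
\citet{HolRohSch12}, the unit tensors of order $L$ with tensor train ranks
$r_k$ form a manifold of dimension
\begin{align*}
 m=\sum_{k=1}^Lr_k(nr_{k-1}-r_k)\geq(n-1)r^2L/2.
\end{align*}
For large $J$ this manifold contains a set $U$ as in Lemma~\ref{lem:width}
with $q\geq J^{m/4}$. The first claim of that lemma gives the bound.

Now write $w=w(S)$, and let $X$ maximize $f$ over $S$. Restricting $f$ and
$\Phi$ to the span of $S$, we may assume that the convex hull of $S$ has
nonempty interior. We have $f\leq f(X)$ on this hull, and $X$ lies on its
boundary. So if $f$ recovers $X$, the affine space $X+\ker\Phi$ misses the
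interior of the hull. By separation there is then a unit vector $u\in\RR^M$
with
\begin{align*}
 \max_{Y\in S}\ip{\Phi^\top u}{Y}=\ip{u}{\Phi X}\leq\|\Phi X\|.
\end{align*}
Apply \eqref{eq:gordon} to $\Phi^\top$, and Gaussian concentration to
$\|\Phi X\|$. With probability at least $1-2e^{-t^2/2}$, the left side is at
least $w-\sqrt M-t$ for every $u$, and the right side is at most $\sqrt M+t$.
For $M\leq w^2/16$ and $t=w/5$ these bounds are incompatible.
\end{proof}

\citet{TomSuz14} bounded the spectral norm of a random tensor by
$O(\sqrt{\sum_kn_k\log K})$. They pointed out that the tensor nuclear norm
should therefore have sample complexity linear in the dimensions. Combined
with the norm comparison of \citet{Hu15}, their bound gives a fixed relative
error from $O(r^{K-1}Kn\log K)$ measurements at rank $r$. For later work on
that norm, see \citet{ChrWei15}, \citet{RasYuaChe19} and \citet{GuaJiaLi25}.

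Among relaxations based on unfolding, the sum of nuclear norms needs order
$rn^{K-1}$ measurements \citep{TomSuzHayKas11,MuHuaWriGol13}. The square norm
of \citet{MuHuaWriGol13} needs
$O(r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil})$ at multilinear rank $r$. The
lower bounds in that paper, and those of \citet{OymJalFazEldHas15} and
\citet{KliSzaJun19}, concern combinations of prescribed norms.
\citet{TraGriVai21} and \citet{CelMon22} optimize over convex regularizers in
other models. We know of no earlier published convex method that recovers
hierarchical tensors exactly with linear dependence on $d(X)$.

Several ingredients above are borrowed. Covering bounds like
Lemma~\ref{lem:cover} appear in \citet{ZhaKil23}. Lemma~\ref{lem:trunc} is a
relative version of the truncation of \citet{Gra10}. In Lemma~\ref{lem:glue},
the cells are those of semi-discrete optimal transport \citep{AurHofAro98},
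and the weights are those of model selection \citep{BarBirMas99}. The
logarithmic growth in Lemma~\ref{lem:width} is known asymptotically for
spherical spin glasses \citep{AufBenCer13}.

\subsection{Implication for noisy Gaussian measurements}
The estimator below is a generalized square-root lasso \citep{OymThrHas13}. It
is not told the tree, the ranks or the noise level.

\begin{corollary}
\label{cor:recovery}
Let $\Omega$ be the norm of Theorem~\ref{thm:upper}. Fix a tensor $X$ and
$0<\delta<1$. Let $y=\Phi X+\xi$, where $\xi$ is independent of $\Phi$, and
put $\sigma=\|\xi\|/\sqrt M$. Let $\hat X$ be any minimizer of
$\|y-\Phi Y\|+2\Omega(Y)$.
\begin{enumerate}
\item[(a)] Put $s=d(X)\log K+\log(2/\delta)$. If $M\geq Cs$, then with
probability at least $1-\delta$,
\begin{align*}
 \|\hat X-X\|\leq C\sigma\sqrt{s/M}.
\end{align*}
In particular, $\Omega$ recovers $X$ with that probability.
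\item[(b)] Let $X$ have CP rank at most $r$, let $0<\epsilon\leq1$, and put
$s=r\sum_kn_k\log(K/\epsilon)+\log(2/\delta)$. If $M\geq Cs$, then with
probability at least $1-\delta$,
\begin{align*}
 \|\hat X-X\|\leq C\sigma\sqrt{s/M}+C\epsilon\|X\|.
\end{align*}
\end{enumerate}
\end{corollary}
\begin{proof}
Take $X_0=X$ in case (a), and take $X_0$ from Theorem~\ref{thm:upper}(b) in
case (b). Put
\begin{align*}
 a=\Omega(X-X_0),\quad
 \psi(H)=\max_{z\in\partial\Omega(X_0)}\ip{z}{H},\quad
 \kappa=\sqrt{\Delta(\Omega,X_0)}+\sqrt{2\log(2/\delta)}.
\end{align*}
Then $\kappa^2\leq Cs$, and \eqref{eq:short} gives
$\psi(H)\geq-\kappa\|H\|$.

Condition on $\xi$, write $\xi=\|\xi\|u$ with $\|u\|=1$, and set
$G=\Phi^\top u$. Use Gaussian concentration for
$\dist(G,\partial\Omega(X_0))$, and use \eqref{eq:gordon}. With probability
at least $1-\delta$, every $H$ satisfies
\begin{align}
\label{eq:events}
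 \ip{G}{H}\leq\psi(H)+\kappa\|H\|,\qquad
 \|\Phi H\|+\psi(H)\geq(\sqrt{M-1}-\kappa)\|H\|.
\end{align}

Let $H=\hat X-X$, $\nu=\|\xi-\Phi H\|-\|\xi\|$ and $\beta=2\kappa\|H\|+4a$.
We have $\Omega(X+H)\geq\Omega(X)+\psi(H)-2a$, so the optimality of $\hat X$
gives
\begin{align*}
 -\psi(H)-\kappa\|H\|\leq-\ip{G}{H}\leq\nu\leq-2\psi(H)+4a.
\end{align*}
It follows that $\psi(H)+\kappa\|H\|$, $|\nu|$ and $\nu+\ip{G}{H}$ are all at
most $\beta$. Hence
\begin{align*}
 \|\Phi H\|^2=\nu^2+2\|\xi\|(\nu+\ip{G}{H})\leq\beta^2+2\|\xi\|\beta.
\end{align*}
The second inequality in \eqref{eq:events} now gives
$(M-1)\|H\|^2\leq4\beta^2+4\|\xi\|\beta$. For $M\geq64\kappa^2+2$ this
rearranges to
\begin{align*}
 \|H\|^2\leq C\Bigl(\frac{\sigma^2\kappa^2}{M}+\frac{a^2}{M}
 +\frac{\sigma a}{\sqrt M}\Bigr).
\end{align*}
Finally, $a=0$ in case (a), and $a\leq C\epsilon\sqrt s\,\|X\|$ in case (b).
\end{proof}

\subsection{Implication for the price of convexity}
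For a set of tensors, let $M_{\rm cvx}$ be the least $M$ for which some fixed
convex function recovers each tensor in the set with probability at least
$1/2$.

\begin{corollary}
\label{cor:price}
Let $K\geq3$ and $n_1=\cdots=n_K=n\geq2$. Each of the following models
satisfies
\begin{align*}
 cp\log K\leq M_{\rm cvx}\leq Cp\log K.
\end{align*}
\begin{center}
\begin{tabular}{lll}
model&range&$p$\\\hline
CP rank $\leq r$&$r\leq\sqrt n$&$Knr$\\
multilinear rank $\leq(r,\ldots,r)$&$r\leq n$ and $r^{K-1}\leq Kn$&$Knr+r^K$\\
tensor train rank $\leq r$&$r\leq n$, or $K\geq K_0(n,r)$&$Knr^2$
\end{tabular}
\end{center}
In contrast, $p+1$ Gaussian measurements almost surely determine any given
tensor within its model.
\end{corollary}
\begin{proof}
The upper bounds follow from \eqref{eq:examples} and
Corollary~\ref{cor:recovery}(a). The lower bounds follow from
Theorem~\ref{thm:lower}, since the CP rank bounds every multilinear rank. When
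$p\log K$ is below an absolute constant, we use $M_{\rm cvx}\geq1$ instead.

For the last claim, each model is a semialgebraic set of dimension at most
$p$. Consider the pairs $(Y,\Phi)$ with $Y\neq X$ in the model and
$\Phi Y=\Phi X$. They form a set of dimension at most $p+M(N-1)$. For $M>p$
its projection to the space of matrices has measure zero.
\end{proof}

We have not determined $M_{\rm cvx}$ at CP rank $r>\sqrt n$. For
$\sqrt n<r\leq n$, our bounds place it between $cKnr\log K$ and $CKr^3\log K$.
Corollary~\ref{cor:recovery}(b) is linear in $r$ at every rank, but it gives
only approximate recovery.

\subsection{Implication for restricted isometries}
\label{sec:rip}
When the format is known, Lemma~\ref{lem:split} also gives an explicit norm
and a guarantee for all tensors at once. The price is a power of $K$. Define
\begin{align*}
 \Omega_r(Y)=\inf\Bigl\{\sum_i\varphi(Y_i):Y=\sum_iY_i,\ Y_i\in\Sigma(r)\Bigr\}.
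\end{align*}
\citet{RicOboVer14} use a similar construction for sparse low-rank matrices.

\begin{corollary}
Fix a format. Let $\Phi$ be any matrix such that
$\bigl|\|\Phi H\|^2-\|H\|^2\bigr|\leq\delta\|H\|^2$ for all
$H\in\Sigma(10r)$, where $\delta<1/(160K^{5/2})$. Then $\Omega_r$ recovers
every $X\in\Sigma(r)$.
\end{corollary}
\begin{proof}
Since $\Sigma(r)$ is a cone, any $z\in\partial_{\Sigma(r)}\varphi(X)$
satisfies $\ip{z}{X}=\varphi(X)$ and $\ip{z}{Y}\leq\varphi(Y)$ for all
$Y\in\Sigma(r)$. So \eqref{eq:subdiff} gives
$Z_X+\cK_X\subset\partial\Omega_r(X)$. By polarization,
$W(E-\Phi^\top\Phi E)\leq\delta\|E\|$ for every $E\in\Sigma(5r)$.

We iterate as in the golfing scheme of \citet{Gro11}. Given $F_0$, split
$F_j=E_j+V_j$ by Lemma~\ref{lem:split}, and put
$F_{j+1}=E_j-\Phi^\top\Phi E_j$. Then $W(F_{j+1})\leq W(F_j)/2$. With
$v=\Phi\sum_jE_j$, we get
\begin{align*}
 F_0-\Phi^\top v=\sum_jV_j\in80K^{3/2}W(F_0)\,\cK_X.
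\end{align*}

Let $0\neq H\in\ker\Phi$, and take $F_0=\Phi^\top\Phi Z_X-Z_X+\eta H$. For
small $\eta>0$, \eqref{eq:Z} gives
$W(F_0)\leq2K\delta+\eta\|H\|\leq1/(80K^{3/2})$. Hence
\begin{align*}
 Z_X+F_0-\Phi^\top v=\Phi^\top(\Phi Z_X-v)+\eta H\in\partial\Omega_r(X).
\end{align*}
It follows that $\Omega_r(X+H)\geq\Omega_r(X)+\eta\|H\|^2$.
\end{proof}

\citet{RauSchSto17} established this restricted isometry property for
sub-Gaussian maps and for randomized partial Fourier maps, in their study of
iterative hard thresholding.

\end{document}
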